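# A Short Converse for the Dirty Paper Channel with Fading Dirt in the Strong Fading Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian interference known at the transmitter causes no loss of capacity on a Gaussian channel, provided the transmitter also knows the gain with which it is received. Rini and Shamai studied the case in which this gain is constant over the block, takes one of $M$ values and is known only at the receiver. They found that in a "strong fading" regime the capacity is close to $\frac1{2M}\log(1+P)$, where $P$ is the input power. We give a short proof in which one entropy identity and a telescoping product replace their recursion. For white Gaussian interference and noise of unit variance, the proof yields an outer bound for all gains $0=a_1<\dots<a_M$. When $a_2^2\ge 1+P$ and $a_j^2\ge(1+P)a_{j-1}^2$ for $j\ge3$, this bound is within $1.28$ bits of the time-sharing rate, compared with the original $3+(\log M)/M$. These conditions follow the journal version of the theorem. The condition printed in the 2014 preprint is insufficient, as we show by example.

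## I. Introduction

Gel'fand and Pinsker [1] determined the capacity of a channel whose state sequence is known in advance to the encoder alone. For additive Gaussian state and noise, Costa [2] showed that the state costs nothing. His code is tuned to the gain with which the state reaches the receiver. In a wireless link the receiver can measure this gain, but the transmitter may know only a list of possible values.

One code must then serve several virtual receivers, one for each value. Khisti, Erez, Lapidoth and Wornell [3] studied such multicast problems under the name "carbon copying onto dirty paper". Piantanida and Shamai [4] gave inner and outer bounds for a finite list of gains. Rini and Shamai [5] identified a "strong fading" regime, in which the smallest gain is zero and the others grow geometrically. Their main theorem says that in this regime, serving the $M$ receivers in turn is optimal to within $3+(\log M)/M$ bits. A journal version, with an amended hypothesis and a gap of $2+\frac12\log M$, appears in [6].

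The difficulty lies in the converse, which both papers obtain by a recursion over the receivers. We avoid the recursion by giving the first and last receivers the same noise. The joint entropy of all $M$ outputs given the message is then an explicit constant, the same for every code. It remains only to predict each output from the first output and the preceding one, and to bound the prediction error by the triangle inequality. Under the amended hypothesis the resulting gap is below $1.28$ bits, which improves both earlier gaps for every $M$. Some amendment is unavoidable, since the statement as printed in [5] is false (Appendix A).

Sec. II fixes the model and Sec. III recalls earlier results. Sec. IV contains the complete proof of the theorem, and Sec. V concludes. The appendix is not needed for that proof.

## II. Channel Model

Fix $P>0$, $M\ge2$ and fading values $0=a_1<a_2<\dots<a_M$. The dirty paper channel with slow fading and receiver channel state information is the compound channel
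$$
Y_j=X+a_jS+Z_j,\qquad j=1,\dots,M. \tag{1}
$$
All signals are vectors in $\mathbb R^N$, where $N$ is the block length. The state $S$ and each noise $Z_j$ have iid $\mathcal N(0,1)$ entries. The message $W$ is uniform on $2^{NR}$ values, and $W$, $S$ and $(Z_1,\dots,Z_M)$ are independent. For a random vector $U$ in $\mathbb R^N$ write
$$
\|U\|=\Big(\frac1N\sum_{i=1}^N\mathbb E[U_i^2]\Big)^{1/2}.
$$

The encoder sends $X=X(W,S)$, subject to $\|X\|^2\le P$. Receiver $j$ knows $a_j$ and estimates $W$ from $Y_j$. Let $P_e$ be the error probability averaged over the $M$ receivers. The capacity $C$ is the supremum of the rates attainable with arbitrarily small $P_e$.

Each decoder sees only one output, so $P_e$ does not depend on how the noises $Z_1,\dots,Z_M$ are coupled. We may therefore choose their joint law in a converse.

Logarithms are in base 2, $h$ denotes differential entropy, and $h_0=\frac N2\log 2\pi e$ is the entropy of $S$ and of each $Z_j$. Since the Gaussian law maximizes entropy for a given second moment,
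$$
h(U)\le h_0+N\log\|U\|. \tag{2}
$$

## III. Related Results

Of the results in this section, only Costa's theorem is used later, and only for achievability.

**Dirty paper channel:** this is the model (1) with a single fading value.

**Theorem III.1. Capacity with a known gain [2].** *Let $Y=X+aS+Z$, with $S$, $Z$ and the encoder as in Sec. II and with the constant $a$ known at both ends. For every rate below $\frac12\log(1+P)$ there are codes whose error probability tends to zero as $N\to\infty$.*

**Carbon copying onto dirty paper:** the converses in [3] add the receivers' Fano inequalities and pass to the joint entropy of the outputs given the message. For two receivers, [3, Th. 3] also optimizes the correlation between the noises, a device that goes back to Sato [7]. When the interference is strong, the best choice makes the two noises identical. Identical noises are also used for a pair of outputs in [8, Th. III.1]. Step 1 of our proof applies this choice to two of the $M$ receivers.

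**Slowly fading dirt:** the time-sharing rate $\frac1{2M}\log(1+P)$ is contained in [4, Lem. 4.1]. The outer bound of [4, Lem. 4.2] involves only the two extreme gains. For strong fading, [5, Th. V.1 and Th. V.3] state that
$$
\frac1{2M}\log(1+P)\le C\le\frac1{2M}\log(1+P)+3+\frac{\log M}{M}. \tag{3}
$$

The proof in [5] takes independent noises and gives receiver $j$ all the differences $Y_2-Y_1,\dots,Y_{j-1}-Y_1$ as side information. A recursion then produces one Gaussian conditional entropy per receiver and a residual noise entropy. Each conditional entropy is bounded by maximal ratio combining and compared with a positive entropy term, which is bounded in the same way. The converses of [6, Th. IV.3] and of its fast fading analogue [8, Th. III.5] are also recursive.

We take from [5] the idea of using output differences as side information from which to estimate the state. One difference per receiver will suffice.

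## IV. Channel with $M$ Fading Realizations

Define the ratios
$$
r_2=a_2,\qquad r_j=\frac{a_j}{a_{j-1}}\quad(3\le j\le M),\qquad\text{so that}\qquad r_2r_3\cdots r_M=a_M. \tag{4}
$$

**Definition 1. "Strong fading" regime.** The channel (1), with $a_1=0$, is in the strong fading regime if $r_j^2\ge1+P$ for $j=2,\dots,M$.

This is the hypothesis of [6, Th. IV.3], except that we allow $P<1$ and $a_2^2=1+P$. The condition printed in [5] is
$$
a_1=0,\qquad a_j^2\ge(P+1)\sum_{q<j}a_q. \tag{5}
$$
It places no constraint on $a_2$, and the terms of the sum lack their squares. Appendix A shows that either omission makes (3) false. Once the squares are restored and $a_2^2\ge1+P$ is required, (5) implies Definition 1.

Our outer bound needs no spacing condition.

**Theorem IV.1. Outer bound for $M$ fading values.** *For all $P>0$ and $0=a_1<a_2<\dots<a_M$,*
$$
C\le R^{\rm OUT}=\frac1{2M}\log(1+P)+\frac1M\sum_{j=2}^M\log\Big(\sqrt2+\frac{\sqrt{1+P}}{r_j}\Big). \tag{6}
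$$

*Proof.* Fix a code. Take $Z_1,\dots,Z_{M-1}$ independent and $Z_M=Z_1$.

*Step 1: the joint entropy.* We have $Y_M-Y_1=a_MS$. Given $(W,S)$, the outputs $Y_1,\dots,Y_{M-1}$ are translates of independent noises. Replacing $Y_M$ by $Y_M-Y_1$ therefore gives
$$
h(Y_1,\dots,Y_M\mid W)=h(a_MS)+h(Z_1,\dots,Z_{M-1})=Mh_0+N\log a_M. \tag{7}
$$

*Step 2: the chain rule.* Let $V_1=V_2=0$, and for $3\le j\le M$ let
$$
V_j=r_j(Y_{j-1}-Y_1)=a_jS+r_j(Z_{j-1}-Z_1).
$$
Each $V_j$ is independent of $W$ and is a function of $Y_1,\dots,Y_{j-1}$. Hence
$$
\begin{aligned}
I(W;Y_j)&\le I(W;Y_j\mid V_j)=h(Y_j\mid V_j)-h(Y_j\mid W,V_j)\\
&\le h(Y_j-V_j)-h(Y_j\mid W,Y_1,\dots,Y_{j-1}).
\end{aligned}
$$
By the chain rule, the subtracted terms in the last line add up to (7). Summing over $j$ and applying (2),
$$
\frac1N\sum_{j=1}^MI(W;Y_j)\le\sum_{j=1}^M\log\|Y_j-V_j\|-\log a_M. \tag{8}
$$

*Step 3: the prediction errors.* These are
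$$
Y_j-V_j=X+Z_j+\begin{cases}0,&j=1,\\ r_2S,&j=2,\\ r_j(Z_1-Z_{j-1}),&j\ge3.\end{cases}
$$
Since $Z_j$ has zero mean and is independent of $X$, we have $\|X+Z_j\|\le\sqrt{1+P}$. For $j\ge2$ the triangle inequality then gives $\|Y_j-V_j\|\le\sqrt{1+P}+\sqrt2\,r_j$. By (4), $\log a_M=\sum_{j\ge2}\log r_j$, so the right side of (8) is at most $MR^{\rm OUT}$.

Fano's inequality, averaged over the receivers, now yields
$$
(1-P_e)NR-H_b(P_e)\le\frac1M\sum_{j=1}^MI(W;Y_j)\le NR^{\rm OUT},
$$
where $H_b$ is the binary entropy. Divide by $N$ and let $P_e\to0$. ∎

The inner bound is the time-sharing scheme of [3]–[5].

**Theorem IV.2. Inner bound for $M$ fading values.** *For any $M$ fading values,*
$$
C\ge R^{\rm IN}=\frac1{2M}\log(1+P). \tag{9}
$$

*Proof.* Let $R<R^{\rm IN}$ and split the block into $M$ equal slots. In slot $j$, send the entire message with a code from Th. III.1 of power $P$ and rate $MR<\frac12\log(1+P)$, designed for the gain $a_j$. Receiver $j$ decodes from slot $j$ alone. ∎

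The two bounds give the theorem of Rini and Shamai with a smaller gap.

**Theorem IV.3. Approximate capacity in the "strong fading" regime.** *Under Definition 1, for all $P>0$ and $M\ge2$,*
$$
0\le C-\frac1{2M}\log(1+P)\le\frac{M-1}{M}\log(1+\sqrt2)<1.28. \tag{10}
$$
*In particular, (3) holds.*

*Proof.* Since $r_j\ge\sqrt{1+P}$, each of the $M-1$ terms of the sum in (6) is at most $\log(1+\sqrt2)$. Combine this with (9). ∎

The proof also explains the factor $1/M$. Knowing the message must lower the entropy of each of the $M$ outputs by about $NR$, yet by (7) no encoder can change their joint entropy given the message. In the strong fading regime, each prediction error with $j\ge2$ has size at most a constant times $r_j$. These sizes multiply to at most $a_M$, up to a constant per receiver, and so are offset by (7). Only the term $\frac N2\log(1+P)$ from the first output is left, and all $M$ receivers must share it.

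With a different noise correlation, the same argument shows that the gap vanishes as the spacing grows. For independent states, the corresponding limit is due to [3].

**Lemma IV.4. Vanishing gap for widely spaced fading values.** *Let $0<\delta\le1$, and suppose that $a_1=0$ and $r_j\ge\sqrt{1+P}/\delta$ for $j=2,\dots,M$. Then*
$$
C-\frac1{2M}\log(1+P)\le\frac1M\log(1+\delta)+\frac{M-2}{M}\log\frac{\sqrt2+\sqrt\delta}{\sqrt{2-\delta}}. \tag{11}
$$
*The right side tends to zero as $\delta\to0$, uniformly in $M$ and $P$.*

The proof is in Appendix B.

## V. Conclusion

For the dirty paper channel with $M$ slow fading values, the smallest of them zero, we derived an outer bound from one entropy identity, the chain rule and the triangle inequality. The argument uses no recursion and no maximal ratio combining, and it evaluates no conditional variance. In the strong fading regime of Definition 1, it shows that time-sharing among Costa codes is within $1.28$ bits of capacity for every $M$ and $P$.

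## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[2] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 439–441, 1983.

[3] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, no. 5, pp. 1814–1827, 2007. arXiv:cs/0511095.

[4] P. Piantanida and S. Shamai (Shitz), "On the capacity of compound state-dependent channels with states known at the transmitter," arXiv:1004.4917, 2010.

[5] S. Rini and S. Shamai (Shitz), "On capacity of the dirty paper channel with fading dirt in the strong fading regime," arXiv:1405.2221, 2014.

[6] S. Rini and S. Shamai (Shitz), "On the capacity of the carbon copy onto dirty paper channel," *IEEE Trans. Inf. Theory*, 2017. arXiv:1707.02398.

[7] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 374–377, 1978.

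[8] S. Rini and S. Shamai (Shitz), "On capacity of the writing onto fast fading dirt channel," *IEEE Trans. Wireless Commun.*, vol. 17, no. 11, 2018. arXiv:1606.06039.

[9] M. Tomlinson, "New automatic equaliser employing modulo arithmetic," *Electron. Lett.*, vol. 7, pp. 138–139, 1971.

[10] H. Harashima and H. Miyakawa, "Matched-transmission technique for channels with intersymbol interference," *IEEE Trans. Commun.*, vol. 20, no. 4, pp. 774–780, 1972.

Theorem and lemma numbers refer to the arXiv versions.

## Appendix

### A. Counterexamples to (3) under the printed condition (5)

*A lower bound on $a_2$ is needed.* Take $M=2$ and $(a_1,a_2)=(0,1)$. These gains satisfy (5), with or without squares in the sum. Treating the state as noise gives $C\ge\frac12\log(1+P/2)$. For large $P$ this exceeds the upper bound $\frac14\log(1+P)+\frac72$ in (3).

*The squares are needed.* Take $M=3$ and $(a_1,a_2,a_3)=(0,P+1,P+2)$. These gains satisfy both (5) and $a_2^2\ge1+P$. Serve receiver 1 during half of the block, at any rate below $\frac12\log(1+P)$. In the other half, serve receivers 2 and 3 together by modulo precoding [9], [10], as follows.

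Let $\Delta=2\sqrt P$, and let reduction modulo $\Delta$ take values in $[-\sqrt P,\sqrt P)$. For a codeword $U=U(W)$, send $X=(U-a_2S)\bmod\Delta$, which meets the power constraint. Then
$$
Y_2\equiv U+Z_2,\qquad Y_3\equiv U+S+Z_3\pmod\Delta.
$$
Receiver 3 sees a memoryless modulo channel with $\mathcal N(0,2)$ noise. Receiver 2 can simulate the same channel by adding noise. Reduction modulo $\Delta$ does not increase differential entropy, so a uniform input shows that this channel has capacity at least
$$
\log\Delta-\tfrac12\log4\pi e=\tfrac12\log\frac{P}{\pi e}.
$$
Hence $C\ge\frac14\log\frac{P}{\pi e}$. For large $P$ this exceeds the upper bound $\frac16\log(1+P)+3+\frac13\log3$ in (3).

### B. Proof of Lem. IV.4

Repeat the proof of Th. IV.1 with $Z_M=Z_1$ and
$$
Z_j=(1-\delta)Z_1+\sqrt{\delta(2-\delta)}\,\tilde Z_j,\qquad1<j<M,
$$
where $Z_1,\tilde Z_2,\dots,\tilde Z_{M-1}$ are independent standard Gaussian vectors. Each $Z_j$ is again standard Gaussian.

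The right side of (7) acquires the additional term $(M-2)N\log\sqrt{\delta(2-\delta)}$. In Step 3 we now have $\|Z_1-Z_{j-1}\|=\sqrt{2\delta}$ for $3\le j\le M$. Together with $\|S\|=1$ and $\sqrt{1+P}\le\delta r_j$, this gives
$$
\|Y_2-V_2\|\le(1+\delta)r_2,\qquad\|Y_j-V_j\|\le(\delta+\sqrt{2\delta})\,r_j\quad(j\ge3).
$$
Therefore
$$
\frac1N\sum_{j=1}^MI(W;Y_j)\le\frac12\log(1+P)+\log(1+\delta)+(M-2)\log\frac{\delta+\sqrt{2\delta}}{\sqrt{\delta(2-\delta)}},
$$
and Fano's inequality gives (11). ∎
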